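\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}
\newtheorem{defin}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Modality of two-component Student and normal mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the possible sets of modes of a mixture of two Student $t$ densities on $\R^d$ with arbitrary, possibly different, degrees of freedom. They are exactly the nonempty affinely independent sets. In particular, the largest number of modes is $d+1$, as Ray and Ren proved for normal densities. We also determine how far from proportional the scatter matrices must be before there can be more modes than components. For equal degrees of freedom, the answer is a sharp threshold for the ratio of the extreme eigenvalues of $\Sigma_2\Sigma_1^{-1}$. For normal densities the threshold is $(73+28\sqrt6)/25$, and we characterize all pairs of covariance matrices that admit a third mode.
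\end{abstract}

\section{Introduction}
Mixtures of Student $t$ densities are the usual substitute for normal mixtures when data have heavy tails \cite{PM}. Their modes are often read as clusters, so one would like to know how many modes a given number of components can produce. This paper answers the question for two components.

For $i=1,2$, let $f_i\colon\R^d\to\R_{>0}$ be the probability density proportional to
\[
\left(1+\frac{(\bx-\bmu_i)^T\Sigma_i^{-1}(\bx-\bmu_i)}{\nu_i}\right)^{-(\nu_i+d)/2},
\]
with center $\bmu_i\in\R^d$, positive definite scatter matrix $\Sigma_i$ and $\nu_i>0$ degrees of freedom. We allow $\nu_i=\infty$, which stands for the normal density with mean $\bmu_i$ and covariance $\Sigma_i$. A {\it mode} of the mixture
\[
M_c=cf_1+(1-c)f_2\qquad(0<c<1)
\]
is a point where it has a local maximum.

For two normal components, Ray and Lindsay \cite{RL} showed that there are at most two modes when $\Sigma_1$ and $\Sigma_2$ are proportional. Ray and Ren \cite{RR} showed that the maximum in general is $d+1$. Kabata, Matsumoto, Uchida and Ueki \cite{KMUU} asked under which conditions there are no more modes than components. For $d=2$, they classified the product mappings $F=(f_1,f_2)$ into three types up to $\A$-equivalence, and showed that a third mode can occur only for the type with a cusp.

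Much less has been known for Student components. Alexandrovich, Holzmann and Ray \cite{AHR} extended the method of \cite{RL} to elliptical densities. They obtained at most three modes when the scatter matrices are proportional, and at most two when both the scatter matrices and the degrees of freedom are equal.

The starting point of the present paper is that the classification in \cite{KMUU} does not see the degrees of freedom, since changing them only changes the coordinates on the image of $F$. Such a change does affect the modes, and other elliptical densities can produce arbitrarily many (Example \ref{ex:scale}). Nevertheless, the bound on the number of modes turns out to be the same for all $\nu_1,\nu_2$. Put
\[
r=\dim\operatorname{span}\{(\Sigma_2\Sigma_1^{-1})^j(\bmu_2-\bmu_1)\mid j\ge0\}.
\]
This number is at most the number of distinct eigenvalues of $\Sigma_2\Sigma_1^{-1}$.

\begin{thm}\label{thm:main}
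Let $d\ge1$ and $\nu_1,\nu_2\in(0,\infty]$.
\begin{enumerate}
\item The mixture $M_c$ has at most $r+1$ modes, and they are affinely independent.
\item Every nonempty affinely independent subset of $\R^d$ is the set of modes of a mixture $M_c$ with these degrees of freedom. The modes can be taken to have equal heights.
\end{enumerate}
In particular, the largest possible number of modes is $d+1$.
\end{thm}

The next two theorems address the question of \cite{KMUU}. Let $\lambda_-$ and $\lambda_+$ be the smallest and the largest eigenvalue of $\Sigma_2\Sigma_1^{-1}$, and put $K=\lambda_+/\lambda_-$. Proportionality means $K=1$.

\begin{thm}\label{thm:threshold}
Let $d\ge2$ and $\nu_1=\nu_2=\nu\in(0,\infty]$. Put
\[
\kappa=\frac{\nu+d}{\nu+d+2},\qquad \omega=\kappa(2\kappa-1),\qquad
\gamma=\frac{15-\omega}{9+\omega},
\]
where $\kappa=1$ if $\nu=\infty$, and let $K_*=(\gamma+\sqrt{\gamma^2-1})^2$.
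\begin{enumerate}
\item If $K\le K_*$, then $M_c$ has at most two modes for all $\bmu_1,\bmu_2$ and $c$.
\item If $K>K_*$ and $\lambda_-\lambda_+=1$, then $M_c$ has three modes for some $\bmu_1,\bmu_2$ and $c$.
\end{enumerate}
\end{thm}

The condition $\lambda_-\lambda_+=1$ can always be met by multiplying $\Sigma_2$ by a scalar, which leaves $K$ unchanged. The threshold $K_*$ is less than $9$ and decreases with $\nu+d$. For normal densities it is $(73+28\sqrt6)/25=5.66\ldots$ in every dimension $d\ge2$. In that case we can also decide each individual pair of matrices.

\begin{thm}\label{thm:normal}
Let $\nu_1=\nu_2=\infty$. The mixture $M_c$ has at most two modes for all $\bmu_1,\bmu_2$ and $c$ if and only if
\[
\lambda_-\lambda_+(3s^2+3s+1)-(\lambda_-+\lambda_+)\,s(s^2+3s+1)+s^2(s^2+3s+3)\ge0
\]
for every $s>0$.
\end{thm}

Table \ref{tab:types} shows what these results give for the three bivariate types of \cite{KMUU}.

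\begin{table}[!htb]
\begin{center}
\begin{tabular}{c|c|c|c|c}
\hline
Type & Singular set of $F$ & $r$ & Any $\nu_1,\nu_2$ & $\nu_1=\nu_2$, $K\le K_*$\\
\hline\hline
1 & hyperbola & 2 & 3 & 2\\
\hline
2 & two intersecting lines & 1 & 2 & 2\\
\hline
3 & line & 1 & 2 & 2\\
\hline
\end{tabular}
\end{center}
\caption{Pairs of bivariate Student or normal densities with distinct centers. The last two columns are upper bounds for the number of modes.}
\label{tab:types}
\end{table}

Section 2 reduces the problem to a function of one variable on the ridgeline. Section 3 contains the main step, a count of the inflection points of the image of the ridgeline under $F$. Theorem \ref{thm:main} is proved in Section 4, and Theorems \ref{thm:threshold} and \ref{thm:normal} in Section 5. Section 6 gives examples.

\begin{rem}
The ridgeline and the use of inflection points come from \cite{RL}, and from \cite{AHR} in the elliptical case. For two normal components, the count in Theorem \ref{thm:main} is essentially that of \cite{RR}. For Student components, the inflection points are the positive roots of a polynomial of degree up to $5r$. We show that there are at most $2r$ of them by realizing them as critical points of a proper holomorphic mapping between simply connected domains. The construction that attains the bound adapts the classical Gram matrix representation of Loewner matrices (see \cite{Don}).

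We do not treat three or more components. There the largest number of modes is unknown even for bivariate normal densities; see \cite{AEH,AR}, and \cite{OK} for three components with a common covariance.
\end{rem}

\section{The ridgeline}
It is convenient to make the exponents independent of the dimension. For $q\ge0$, put
\[
\varphi_\alpha(q)=(1+q/\alpha)^{-\alpha}\quad(0<\alpha<\infty),\qquad \varphi_\infty(q)=e^{-q}.
\]
With the convention $1/\infty=0$, we have $\varphi_\alpha'=-\varphi_\alpha^{1+1/\alpha}$.

\begin{defin}
Let $\alpha,\beta\in(0,\infty]$. An {\it $(\alpha,\beta)$-mixture} is a function
\[
M=c_1\varphi_\alpha(q_1)+c_2\varphi_\beta(q_2),
\]
where $c_1,c_2>0$ and $q_i$ is a positive definite quadratic form in $\bx-\bmu_i$. We write
\[
A=1+1/\alpha,\qquad B=1+1/\beta .
\]
\end{defin}

Up to positive factors, the mixtures $M_c$ are the $(\alpha,\beta)$-mixtures with $\alpha=(\nu_1+d)/2$ and $\beta=(\nu_2+d)/2$. For a constant $m\ge0$ we have
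\begin{equation}\label{eq:shift}
\varphi_\alpha(m+q)=\varphi_\alpha(m)\,\varphi_\alpha\!\left(\frac{q}{1+m/\alpha}\right).
\end{equation}
Hence the restriction of an $(\alpha,\beta)$-mixture to an affine subspace is again an $(\alpha,\beta)$-mixture.

Choose affine coordinates in which
\[
q_1=\sum_{i=1}^d l_ix_i^2,\qquad q_2=\sum_{i=1}^d(x_i-m_i)^2 .
\]
The numbers $l_i>0$ are the eigenvalues of $\Sigma_2\Sigma_1^{-1}$ up to a common factor, which is $1$ when $\nu_1=\nu_2$. The $l_i$ with $m_i\ne0$ take exactly $r$ distinct values $\lambda_1,\dots,\lambda_r$. Put $w_j=\lambda_j\sum_{l_i=\lambda_j}m_i^2>0$. If $r=0$, the common center is the only mode. From now on we assume $r\ge1$.

For $s>0$, the function $q_1+sq_2$ has a single critical point, namely its minimum point
\[
\bx(s)=\left(\frac{sm_1}{s+l_1},\dots,\frac{sm_d}{s+l_d}\right).
\]
This injective curve is the {\it ridgeline}. The values of $q_1$, $q_2$ and $q_1+sq_2$ at $\bx(s)$ are, respectively,
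\begin{equation}\label{eq:uvg}
u(s)=\sum_{j=1}^r\frac{w_js^2}{(s+\lambda_j)^2},\quad
v(s)=\sum_{j=1}^r\frac{w_j\lambda_j}{(s+\lambda_j)^2},\quad
g(s)=\sum_{j=1}^r\frac{w_js}{s+\lambda_j}.
\end{equation}
They satisfy $g'=v$ and $u'=-sv'>0$. Define
\[
L(s)=\log s+A\log\varphi_\alpha(u(s))-B\log\varphi_\beta(v(s)),\qquad \ell=\log(c_2/c_1).
\]
Since $u$ and $v$ are bounded, $L(s)\to-\infty$ as $s\to0$ and $L(s)\to+\infty$ as $s\to\infty$.

\begin{lem}[cf.\ \cite{RL,AHR}]\label{lem:ridge}
For an $(\alpha,\beta)$-mixture $M$, the following statements are true.
\begin{enumerate}
\item The critical points of $M$ are the points $\bx(s)$ with $L(s)=\ell$. They are finite in number, so every mode is a strict local maximum.
\item The point $\bx(s_0)$ is a mode if and only if $L-\ell$ changes sign from negative to positive at $s_0$.
\item Any $r+1$ distinct points of the ridgeline are affinely independent.
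\end{enumerate}
\end{lem}
\begin{proof}
We have $-\nabla M=c_1\varphi_\alpha(q_1)^A\nabla q_1+c_2\varphi_\beta(q_2)^B\nabla q_2$. This vanishes at $\bx$ if and only if $\bx=\bx(s)$ with $s=c_2\varphi_\beta(q_2)^B/(c_1\varphi_\alpha(q_1)^A)$, which is the equation $L(s)=\ell$. It has finitely many solutions, because $L$ is analytic and has infinite limits at both ends.

The derivative
\[
\frac{d}{ds}M(\bx(s))=|v'(s)|\left(c_2\varphi_\beta(v)^B-sc_1\varphi_\alpha(u)^A\right)
\]
has the sign of $\ell-L(s)$. So the condition in (2) says that $s_0$ is a local maximum point of $M(\bx(s))$, and it is necessary. Conversely, assume that it holds. For $\bx$ near $\bx(s_0)$, there is $s$ near $s_0$ with $u(s)=q_1(\bx)$. Since $\bx(s)$ minimizes $q_1+sq_2$, we get $q_2(\bx)\ge v(s)$. Hence $M(\bx)\le M(\bx(s))\le M(\bx(s_0))$.

For (3), suppose that $\sum_{i=0}^r t_i=0$ and $\sum_{i=0}^r t_i\bx(s_i)=0$. The rational function $\lambda\mapsto\sum_i t_is_i/(s_i+\lambda)$ has a numerator of degree at most $r$, and it vanishes at $0,\lambda_1,\dots,\lambda_r$. It is therefore zero, and so are all the $t_i$.
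\end{proof}

The image of the ridgeline under $F$ has slope a constant multiple of $e^{-L(s)}$. Its inflection points are thus the zeros of $L'$.

\section{Inflection points of the image ridgeline}
Let $\C_*=\C\setminus(-\infty,0]$. Logarithms, powers and arguments on $\C_*$ are the principal ones. Define
\[
H(z)=B\log z+(A-B)\log(1+z)\qquad(z\in\C_*).
\]
Its derivative $H'(z)=(Az+B)/(z(1+z))$ has no zero in $\C_*$. For $\im z>0$ we have $0<\arg(1+z)<\arg z$, and
\begin{equation}\label{eq:ImH}
\im H(z)=B\bigl(\arg z-\arg(1+z)\bigr)+A\arg(1+z).
\end{equation}
By symmetry, $\im H(z)$ has the sign of $\im z$ throughout $\C_*$, and
\begin{equation}\label{eq:arg}
|\im H(z)|\ge\min(A,B)\,|\arg z| .
\end{equation}
Moreover,
\begin{equation}\label{eq:ends}
\re H(z)=\begin{cases}B\log|z|+o(1)&(z\to0),\\ A\log|z|+o(1)&(z\to\infty).\end{cases}
\end{equation}

In the rest of this section $\alpha$ and $\beta$ are finite, so that $A,B>1$. We replace $L$ by a function that has the same critical points but is easier to continue to complex $s$. Put
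\[
z(s)=s\,\frac{1+v(s)/\beta}{1+u(s)/\alpha},\qquad \Lambda(s)=H(z(s))-\log s .
\]

\begin{lem}\label{lem:integral}
For $s>0$,
\[
\Lambda'(s)=\frac{z(s)/\alpha+1/\beta}{1+z(s)}\,L'(s).
\]
\end{lem}
\begin{proof}
Put $y=sv'/(1+v/\beta)$ and $n=z/\alpha+1/\beta=(Az+B)-(1+z)$. From $u'=-sv'$ we get $su'/(1+u/\alpha)=-zy$. Hence
\[
sL'=1+(Az+B)y,\qquad sz'/z=1+ny .
\]
It follows that
\[
s\Lambda'=\frac{Az+B}{1+z}(1+ny)-1=\frac{n}{1+z}\bigl(1+(Az+B)y\bigr).\qedhere
\]
\end{proof}

Let $D(s)=\prod_j(s+\lambda_j)$. By (\ref{eq:uvg}),
\[
P_1=D^2(1+u/\alpha),\qquad P_2=D^2(1+v/\beta)
\]
are polynomials of degree $2r$ that are positive on the whole real line. We regard $z=sP_2/P_1$ as a mapping of the Riemann sphere to itself. The quotient $z(s)/s$ has positive limits at $0$ and at $\infty$. Apart from $s=0$, the mapping $z$ has at most $2r$ zeros counted with multiplicity, and none of them is real.

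\begin{lem}\label{lem:connected}
Let $I=(-\infty,0]\cup\{\infty\}$. The set $E=z^{-1}(I)$ is connected and contains $I$.
\end{lem}
\begin{proof}
The inclusion $I\subset E$ follows from the positivity of $P_1$ and $P_2$. Next,
\[
\alpha+\beta z(s)=\frac{D(s)^2\,\bigl(\alpha+\beta s+g(s)\bigr)}{P_1(s)},
\]
and
\[
\im\bigl(\alpha+\beta s+g(s)\bigr)=\left(\beta+\sum_{j=1}^r\frac{w_j\lambda_j}{|s+\lambda_j|^2}\right)\im s .
\]
So every solution of $z(s)=-\alpha/\beta$ is real, and hence negative.

Let $s\in E$. The arc of $I$ from $z(s)$ to $-\alpha/\beta$ lifts, under the branched covering $z$, to a path starting at $s$. This path lies in $E$ and ends in $I$. Thus $E$ is connected.
\end{proof}

\begin{prop}\label{prop:inflection}
If $\alpha$ and $\beta$ are finite, then $L'$ has at most $2r$ zeros in $(0,\infty)$, counted with multiplicity.
\end{prop}
\begin{proof}
Let $U$ be the component of the complement of $E$ that contains $(0,\infty)$. By Lemma \ref{lem:connected}, $U$ is simply connected and lies in $\C_*$. Also $z(U)\subset\C_*$, so $\Lambda$ is holomorphic on $U$. Put
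\[
C=\min(A,B)>1,\qquad S=\{t\in\C\mid |\im t|<(C-1)\pi/2\},
\]
and let $V\subset U$ be the component of $\Lambda^{-1}(S)$ that contains $(0,\infty)$. The interior of a Jordan curve in $V$ lies in $U$. By the maximum principle for $\pm\im\Lambda$, it lies in $V$. Hence $V$ is simply connected.

\smallskip
{\it The mapping $\Lambda\colon V\to S$ is proper.}
For $s\in V$ we have $|\im H(z(s))|<(C+1)\pi/2$, so (\ref{eq:arg}) gives
\begin{equation}\label{eq:sector}
|\arg z(s)|<\frac{C+1}{2C}\,\pi<\pi .
\end{equation}
Let $s\in V$ tend to a boundary point $s_*$ of $V$ in the sphere. If $s_*\in U$, then $\Lambda(s)$ tends to a boundary point of $S$. Otherwise $s_*\in E$, and (\ref{eq:sector}) forces $z(s_*)=0$ or $z(s_*)=\infty$.

If $z(s_*)=0$, then $\re\Lambda(s)\to-\infty$. This is immediate from (\ref{eq:ends}) when $s_*\ne0$, and for $s_*=0$ we have $\re\Lambda(s)=(B-1)\log|s|+O(1)$. If $z(s_*)=\infty$, then $\re\Lambda(s)\to+\infty$ in the same way, using $A>1$ when $s_*=\infty$. This proves properness.

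Let $N$ be the degree of $\Lambda\colon V\to S$. Both domains are simply connected, so by the Riemann--Hurwitz formula $\Lambda'$ has $N-1$ zeros in $V$, counted with multiplicity.

\smallskip
{\it The degree $N$ is at most $2r+1$.}
Let $t$ tend to $-\infty$ through real regular values of $\Lambda$. By the boundary behavior just described, the $N$ solutions of $\Lambda(s)=t$ accumulate only at zeros of $z$. Each solution satisfies
\[
z(s)\,(1+z(s))^{A/B-1}s^{-1/B}=e^{t/B}.
\]
Near a non-real zero of $z$ of order $m$, the left side is holomorphic with a zero of order $m$. So at most $m$ solutions lie near that point. This accounts for at most $2r$ solutions.

For small $s\in V$, (\ref{eq:sector}) gives $\log z(s)=\log s+\log(z(s)/s)$. Hence $\Lambda(s)=(B-1)\log s+\chi(s)$, where $\chi$ is holomorphic at $0$. A solution near $0$ therefore satisfies
\[
s\,e^{\chi(s)/(B-1)}=e^{t/(B-1)}.
\]
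The left side is injective near $0$, so there is at most one such solution. Thus $N\le2r+1$, and the proposition follows from Lemma \ref{lem:integral}.
\end{proof}

\section{Modality}
\subsection{The upper bound}
\begin{proof}[Proof of Theorem \ref{thm:main} (1)]
We prove the statement for every $(\alpha,\beta)$-mixture. Suppose first that $\alpha$ and $\beta$ are finite. By Proposition \ref{prop:inflection} and Rolle's theorem, $L-\ell$ has at most $2r+1$ zeros. Sign changes alternate in direction, so at most $r+1$ of them are from negative to positive. By Lemma \ref{lem:ridge} (2), there are at most $r+1$ modes.

If an exponent is infinite, replace it by a finite one tending to infinity, and keep $q_i$ and $c_i$ fixed. The number $r$ does not change, and the mixtures converge locally uniformly. The modes of the limit are strict local maxima, so each of them has a mode of the approximating mixture nearby. The bound follows in this case too.

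Affine independence now follows from Lemma \ref{lem:ridge} (3).
\end{proof}

\subsection{Attaining the bound}
The idea is to find a continuous version of (\ref{eq:uvg}) for which the mixture is constant along the whole ridgeline. We then restrict to the affine span of finitely many of its points.

We use the following classical representation \cite[Corollary 7.4]{SSV}. If $f$ is holomorphic on $\C_*$, nonnegative on $(0,\infty)$, and $\im f(s)\le0$ for $\im s>0$, then
\begin{equation}\label{eq:stieltjes}
f(s)=b+\int_{[0,\infty)}\frac{d\rho(t)}{s+t}
\end{equation}
for some $b\ge0$ and some positive measure $\rho$.

\begin{lem}\label{lem:flat}
Let $\alpha,\beta\in(0,\infty]$. There are a nonzero absolutely continuous positive measure $\sigma$ on $(0,\infty)$ and a bijection $p\colon(0,\infty)\to(0,1)$ such that the integrals
\[
u_*(s)=\int\frac{s^2\,d\sigma(\lambda)}{(s+\lambda)^2},\qquad
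v_*(s)=\int\frac{\lambda\,d\sigma(\lambda)}{(s+\lambda)^2}
\]
are finite and satisfy $\varphi_\alpha(u_*)=p$ and $\varphi_\beta(v_*)=1-p$.
\end{lem}
\begin{proof}
Let $\Omega$ be the component of $\{z\in\C_*\mid|\im H(z)|<\pi\}$ that contains $(0,\infty)$. By (\ref{eq:arg}) and (\ref{eq:ends}), $H$ maps $\Omega$ properly to the strip $|\im t|<\pi$. It has no critical points, so it is biholomorphic. Put $Z(s)=H^{-1}(\log s)$ for $s\in\C_*$. Then $\im Z(s)$ has the sign of $\im s$, and $Z$ restricts to an increasing bijection of $(0,\infty)$.

For $s>0$, define
\[
p=\frac1{1+Z},\qquad u_*=\varphi_\alpha^{-1}(p),\qquad v_*=\varphi_\beta^{-1}(1-p),\qquad g_*=u_*+sv_* .
\]
The equation $H(Z)=\log s$ reads $s=p^{-A}(1-p)^B$. Since $u_*'=-p^{-A}p'$ and $v_*'=(1-p)^{-B}p'$, we get $u_*'+sv_*'=0$ and $g_*'=v_*$. Explicitly,
\[
v_*=\beta\bigl((1-p)^{-1/\beta}-1\bigr)\quad(\beta<\infty),\qquad v_*=-\log(1-p)\quad(\beta=\infty).
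\]
It follows that $g_*(s)\to0$ as $s\to0$, and that $v_*(s)\to0$ as $s\to\infty$.

These formulas continue $v_*$ holomorphically to $\C_*$. For $\im s>0$, the argument of $1-p=Z/(1+Z)$ lies in $(0,\pi/B)$ by (\ref{eq:ImH}). As $1/\beta<B$, we get $\im v_*(s)<0$. So $v_*$ has the form (\ref{eq:stieltjes}) with $b=0$ and $\rho\ne0$. Since $\int_0^sv_*=g_*(s)$ is finite, $\rho$ has no mass at $0$. By Tonelli's theorem,
\[
g_*(s)=\int\log\left(1+\frac st\right)d\rho(t)=\int\frac{s\,d\sigma(\lambda)}{s+\lambda},
\qquad d\sigma(\lambda)=\rho((0,\lambda])\,\frac{d\lambda}{\lambda}.
\]
The required formulas follow from $v_*=g_*'$ and $u_*=g_*-sg_*'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (2)]
A single mode is obtained with $\bmu_1=\bmu_2$. Let $1\le n\le d$, and fix distinct positive numbers $s_0,\dots,s_n$. On the affine space $T=\{t\in\R^{n+1}\mid\sum t_i=1\}$, define
\[
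X_t(\lambda)=\sum_{i=0}^n\frac{t_is_i}{s_i+\lambda},\qquad
Q_1(t)=\int X_t^2\,d\sigma,\qquad Q_2(t)=\int\frac{(1-X_t)^2}{\lambda}\,d\sigma .
\]
At the $i$th coordinate vector $e_i$, these integrals equal $u_*(s_i)$ and $v_*(s_i)$. Hence they are finite on $T$, and they are nonnegative quadratic polynomials. Their quadratic parts are positive definite, because a nonzero rational function cannot vanish $\sigma$-almost everywhere. By (\ref{eq:shift}),
\[
M=\varphi_\alpha(Q_1)+\varphi_\beta(Q_2)
\]
is an $(\alpha,\beta)$-mixture on $T$, and $M(e_i)=1$ for all $i$.

We claim that $M\le1$. For every real $X$ we have $X^2+s(1-X)^2/\lambda\ge s/(s+\lambda)$. Integration gives
\begin{equation}\label{eq:support}
Q_1+sQ_2\ge u_*(s)+sv_*(s)\qquad(s>0).
\end{equation}
If $M(t)>1$, choose $s$ with $1-\varphi_\beta(Q_2(t))<p(s)<\varphi_\alpha(Q_1(t))$. Then $Q_1(t)<u_*(s)$ and $Q_2(t)<v_*(s)$, contrary to (\ref{eq:support}).

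Thus $e_0,\dots,e_n$ are global maximum points of $M$. Extend $M$ to $T\times\R^{d-n}$ by adding the squared norm of the new variables to both $Q_1$ and $Q_2$. The ridgeline stays in $T$, so by part (1) there are no further modes. An affine isomorphism onto $\R^d$ carries $e_0,\dots,e_n$ to any prescribed affinely independent points.
\end{proof}

\section{More modes than components}
In this section $\alpha=\beta\in[1,\infty]$ and $\kappa=1/A\in[1/2,1]$. As in Theorem \ref{thm:threshold}, we put $\omega=\kappa(2\kappa-1)$ and $\gamma=(15-\omega)/(9+\omega)$. The inequality $K\le K_*$ is equivalent to $\lambda_-+\lambda_+\le2\gamma\sqrt{\lambda_-\lambda_+}$. For $s,a,b>0$, define
\begin{align*}
\psi(s)&=s^{\kappa-2}(1+s^\kappa)^{1/\kappa-2},\\
W(s;a,b)&=(s+a)(s+b)\psi''(s)+4(2s+a+b)\psi'(s)+12\psi(s).
\end{align*}

\begin{lem}\label{lem:W}
For all $a,b>0$, we have $W(s;a,b)>0$ when $s$ is large. If $a+b\le2\gamma\sqrt{ab}$, then $W(s;a,b)\ge0$ for all $s>0$.
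\end{lem}
\begin{proof}
Put $\varepsilon=2\kappa-1$, $t=(s^\kappa-1)/(s^\kappa+1)$ and $\Delta=(\varepsilon^2+\omega)t^2$. Then
\[
s\psi'/\psi=-(3+\varepsilon t)/2,\qquad st'=\kappa(1-t^2)/2 .
\]
Differentiating once more, we obtain
\[
\frac{4W}{\psi}=N_0\frac{ab}{s^2}-N_1\frac{a+b}{s}+N_2,
\]
where
\[
N_0=15-\omega+\Delta+8\varepsilon t,\qquad N_1=9+\omega-\Delta,\qquad N_2=15-\omega+\Delta-8\varepsilon t .
\]
We have $\varepsilon^2\le\omega\le1$ and $2\varepsilon^2t^2\le\Delta\le2$. So all three $N_i$ lie between $6$ and $25$, which gives the first assertion. Furthermore,
\begin{align*}
N_0N_2&=(15-\omega+\Delta)^2-64\varepsilon^2t^2\ge(15-\omega)^2-4\Delta,\\
\gamma^2N_1^2&=(15-\omega)^2\left(1-\frac{\Delta}{9+\omega}\right)^2\le(15-\omega)^2-\frac{14^2}{10}\Delta .
\end{align*}
Hence $N_0N_2\ge\gamma^2N_1^2$, and so $N_0ab/s^2+N_2\ge2\gamma N_1\sqrt{ab}/s$. The second assertion follows.
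\end{proof}

The sign of $W$ is a convexity condition. For $a<b$, put
\[
\xi=\left(\frac{s+a}{s+b}\right)^3,\qquad Y=(s+a)^3\psi .
\]
Then $\xi$ has positive derivative with respect to $s$, and
\begin{equation}\label{eq:convex}
\frac{dY}{d\xi}=\frac{(s+b)^4\bigl(3\psi+(s+a)\psi'\bigr)}{3(b-a)},\qquad
\frac{d}{ds}\frac{dY}{d\xi}=\frac{(s+b)^3\,W(s;a,b)}{3(b-a)} .
\end{equation}

\begin{lem}\label{lem:convex}
Let $0<a<b$, and suppose that $W(s;a,b)\ge0$ for all $s>0$. Let
\[
G(s)=k_1(s+a)^{-3}+k_2(s+b)^{-3}\qquad(k_1,k_2>0).
\]
Then $G-\psi$ has at most two zeros in $(0,\infty)$, and $(G/\psi)'$ has at most one.
\end{lem}
\begin{proof}
The zeros of $W$ are isolated by Lemma \ref{lem:W}. So by (\ref{eq:convex}), $Y$ is a strictly convex function of $\xi$. Since $G/\psi=(k_1+k_2\xi)/Y$, the first assertion follows. The derivative of this quotient in $\xi$ has numerator $k_2Y-(k_1+k_2\xi)Y_\xi$. The numerator has derivative $-(k_1+k_2\xi)Y_{\xi\xi}$, so it is strictly decreasing. This gives the second assertion.
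\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold} (1)]
Since $d\ge2$, we have $\alpha=(\nu+d)/2>1$. Suppose that there are three modes, and restrict the mixture to a plane through them. The restriction is an $(\alpha,\alpha)$-mixture with three modes, so it has $r=2$ by \S4.1.

The quotient of the quadratic parts of $q_1$ and $q_2$ takes its values in $[\lambda_-,\lambda_+]$, and (\ref{eq:shift}) only multiplies the two forms by constants. Hence the numbers $\lambda_1<\lambda_2$ of the restriction satisfy $\lambda_2/\lambda_1\le K\le K_*$. When $\alpha=\infty$, no such constants arise, and $\lambda_1,\lambda_2\in[\lambda_-,\lambda_+]$. Three modes require at least five solutions of $L=\ell$. We show that there are at most three.

Let $\alpha=\infty$. Then $\psi=1/(s(1+s))$, and
\begin{equation}\label{eq:normalL}
L'=(1+s)(\psi-G),\qquad G=-g''=\sum_{j=1}^2\frac{2w_j\lambda_j}{(s+\lambda_j)^3}.
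\end{equation}
By Lemmas \ref{lem:W} and \ref{lem:convex}, $L'$ has at most two zeros, as required.

Let $\alpha<\infty$, and put $\tilde g=\alpha(1+s)+g$. Then $\tilde g'=\alpha+v$ and $\tilde g-s\tilde g'=\alpha+u$. So the equation $L=\ell$ is equivalent to
\[
\frac{s\tilde g'}{\tilde g-s\tilde g'}=(e^{\ell/\alpha}s)^\kappa .
\]
Take $e^{\ell/\alpha}s$ as the new variable and call it $s$ again. This preserves the expression on the left and multiplies $\lambda_1,\lambda_2$ by a common factor. The equation becomes
\[
(\tilde g/h)'=0,\qquad h=(1+s^\kappa)^{1/\kappa}.
\]
Here $h>0$, $h'>0$ and $h''=-(1-\kappa)\psi$. By Lemmas \ref{lem:W} and \ref{lem:convex}, $(\tilde g''/h'')'$ has at most one zero.

For smooth functions $f,k$ such that $k$ and $k'$ do not vanish, we have
\[
\left(\frac fk\right)'=\frac{k'}{k^2}\left(k\frac{f'}{k'}-f\right),\qquad
\left(k\frac{f'}{k'}-f\right)'=k\left(\frac{f'}{k'}\right)'.
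\]
By Rolle's theorem, $(f/k)'$ has at most one zero more than $(f'/k')'$. Apply this to $(\tilde g',h')$ and then to $(\tilde g,h)$. We conclude that $(\tilde g/h)'$ has at most three zeros.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold} (2)]
Write $\lambda_+=\lambda$, $\lambda_-=1/\lambda$ and $\tau=(\lambda-1)/(\lambda+1)$. Since $(\lambda+1/\lambda)/2=(1+\tau^2)/(1-\tau^2)$, the assumption $K>K_*$ means that
\begin{equation}\label{eq:tau}
\tau^2>(3-\omega)/12 .
\end{equation}
Given $w>0$, choose $\bmu_2-\bmu_1$ in the span of two eigenvectors for $\lambda_\pm$ so that
\[
g(s)=w(1+\lambda)\left(\frac{s}{s+\lambda}+\frac{s}{1+\lambda s}\right).
\]
Choose the weights so that $\ell=0$.

Put $s=(1+t)/(1-t)$ with $-1<t<1$. Then $g/(1+s)=wR(t)$, where $R(t)=(1-t^2)/(1-\tau^2t^2)$. From $g=u+sv$ and $u'+sv'=0$, we get
\[
v-u=2wR'(t),\qquad u+v=2w\bigl(R(t)-tR'(t)\bigr).
\]
Therefore
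\[
\frac L2=\artanh t+(\alpha+1)\artanh\frac{wR'}{\alpha+w(R-tR')},
\]
where the last term is read as $wR'$ if $\alpha=\infty$. This is an odd function of $t$. Put
\[
\theta=2w(1-\tau^2)\,\frac{1+1/\alpha}{1+w/\alpha},\qquad \eta=(1-\kappa)\theta .
\]
Expansion at $t=0$ gives
\[
\frac L2=(1-\theta)t+\left(\frac13-\theta\Bigl(2\tau^2-\frac\eta2+\frac{\eta^2}3\Bigr)\right)t^3+O(t^5).
\]

It suffices to find $w$ such that $\theta<1$ and $L<0$ at some $t_0\in(0,1)$. Indeed, $L$ then changes sign from negative to positive at $0$, in $(t_0,1)$ and in $(-1,-t_0)$, and Lemma \ref{lem:ridge} gives three modes.

The number $\theta$ increases strictly with $w$, starting from $0$. Suppose that $\theta=1$ for some $w=w_0$. At this value the coefficient of $t^3$ is $(3-\omega)/6-2\tau^2$, which is negative by (\ref{eq:tau}). So $L<0$ at some $t_0>0$, and any $w$ slightly less than $w_0$ will do.

Otherwise $\theta<1$ for all $w$, and then $\alpha$ is finite. As $w\to\infty$, the function $L$ converges pointwise to $\log s-(\alpha+1)\log(u/v)$, where $u/v$ does not depend on $w$. This limit is negative for large $s$, because $u/v$ grows like $s^2$. So any sufficiently large $w$ will do.
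\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
For $\psi=1/(s(1+s))$, direct differentiation shows that the polynomial in the theorem equals $\frac12s^3(1+s)^3\,W(s;\lambda_-,\lambda_+)$.

Suppose that it is nonnegative for $s>0$. The function $W(s;a,b)$ is symmetric in $a,b$ and affine in each of them, and $W(s;a,a)\ge0$ by Lemma \ref{lem:W}. Hence $W(s;a,b)\ge0$ for all $a,b\in[\lambda_-,\lambda_+]$. If there were three modes, we could restrict to a plane through them as in the proof of Theorem \ref{thm:threshold} (1). Then (\ref{eq:normalL}) and Lemma \ref{lem:convex} would give the same contradiction.

Conversely, suppose that $W(s_0;\lambda_-,\lambda_+)<0$. Then $\lambda_-<\lambda_+$ by Lemma \ref{lem:W}. Put $t_\pm=1/(s_0+\lambda_\pm)$ and $m=-\psi'(s_0)/(3\psi(s_0))$. At $s_0$ we have
\[
\frac{t_-t_+W}{\psi}=12(t_--m)(t_+-m)+\frac{2(s_0^2+s_0+1)}{3s_0^2(1+s_0)^2}.
\]
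So $m$ lies strictly between $t_+$ and $t_-$. Consequently there are $k_1,k_2>0$ such that
\[
G=k_1(s+\lambda_-)^{-3}+k_2(s+\lambda_+)^{-3}
\]
has the same value and the same derivative as $\psi$ at $s_0$. Choose the centers so that $-g''=G$.

By (\ref{eq:convex}), $Y$ is strictly concave near $\xi(s_0)$, and $k_1+k_2\xi$ is its tangent line there. Hence $G>\psi$ on a punctured neighborhood of $s_0$. By (\ref{eq:normalL}), there are $s_1<s_0<s_2$ with
\[
L(s_1)>L(s_0)>L(s_2).
\]
Now multiply $\bmu_2-\bmu_1$ by a factor slightly less than $1$. These inequalities persist, and $L'(s_0)$ becomes positive. Choose the weights so that $\ell=L(s_0)$. Then $L-\ell$ changes sign from negative to positive in $(0,s_1)$, at $s_0$ and in $(s_2,\infty)$. By Lemma \ref{lem:ridge}, there are three modes.
\end{proof}

\section{Examples}
\subsection{Cauchy components}
\begin{exam}
Let $d=2$ and $\nu_1=\nu_2=1$. Then $\gamma=31/19$ and $K_*=8.53\ldots$. Take $c=1/2$ and
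\[
\bmu_1=(0,0),\quad \bmu_2=(0.8,0.8),\quad
\Sigma_1=\begin{pmatrix}1&0\\0&0.2\end{pmatrix},\quad
\Sigma_2=\begin{pmatrix}0.2&0\\0&1\end{pmatrix}.
\]
These are the matrices of the trimodal normal example in \cite{KMUU}, and they have $K=25$. We find $\ell=0$ and
\[
L(s)=\log s-\frac52\log\frac{Q(s)}{Q(1/s)},\qquad
Q(s)=1+\frac{16s^2}{(1+5s)^2}+\frac{16s^2}{5(s+5)^2}.
\]
Here $L(1/s)=-L(s)$ and $L'(1)=7/207>0$. Also $L(4)<0$, because $Q(4)/Q(1/4)>1.83$. So the mixture has three modes, and by Theorem \ref{thm:main} it has no others.
\end{exam}

\subsection{Other elliptical components}
\begin{exam}\label{ex:scale}
Student densities are scale mixtures of normal densities, but Theorem \ref{thm:main} does not extend to all scale mixtures. Let $d=1$, fix $N\ge1$, and put
\[
f(x)=e^{-x^2}+3\sum_{j=1}^N\varepsilon^{2j}\exp\left(-x^2/\varepsilon^{4j}\right),\qquad M(x)=f(x)+f(x-1).
\]
For $2\le n\le2N+1$, the limit of $M'(\varepsilon^n)$ as $\varepsilon\to0^+$ is $2/e$ if $n$ is odd and $-4/e$ if $n$ is even. Hence $M$ has at least $N$ modes when $\varepsilon$ is small. Yet its product mapping differs from that of two normal densities only by a change of coordinates on the image.
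\end{exam}

\end{document}
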